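# An exact distributed Newton method with idling and its optimal mean square rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimization of a sum of strongly convex local costs over a connected network whose nodes are active at iteration $k$ independently with probability $p_k$. The Distributed Quasi Newton method (DQN) with idling is known to converge to the solution of a penalized problem if $1-p_k=O(k^{-1-\zeta})$, and R-linearly if $1-p_k$ is geometric. We give a second order method with idling that converges to the exact solution, in mean square and almost surely, whenever $\sum_k p_k^2=\infty$. When all $p_k<1$, no method can do with a weaker condition. Mean square convergence is R-superlinear whenever $p_k\to1$. For Lipschitz Hessians and monotone schedules that approach one at most geometrically fast, the method attains the best error exponent among all methods, on every network. The exponent is determined by the cut most likely to have no active link. We also find the order of the second term of the exponent for methods with continuous messages of bounded size.

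## I. Introduction

**Context and motivation.** In distributed optimization, $n$ nodes minimize the sum of their private costs by communicating with their neighbors. The idling mechanism of [2] lets only part of the network work. At iteration $k$ each node is active with probability $p_k$, and a link can be used only if both of its ends are active.

Krklec Jerinkić, Jakovetić, Krejić and Bajović [1] combined this mechanism with DQN [3]. Their main results, Theorems IV.4 and IV.5 of [1], require a positive non-decreasing schedule with $1-p_k=O(k^{-1-\zeta})$ for some $\zeta>0$. The iterates then converge in mean square and almost surely, and the mean square rate is R-linear for $p_k=1-\sigma^{k+1}$. However, the limit minimizes a penalty function rather than the original cost, and [1] proposes exact convergence as a direction for future work. We address that problem together with a stronger question: what is the smallest mean square error that a given schedule permits?

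**Contributions.** We propose a *relay Newton method*. An active node broadcasts two vectors, as in the two-round form of DQN, and one integer. The nodes need not know the schedule. We prove the following.

1. Under the assumptions of [1] on the costs and the network, the method converges to the exact solution if $\sum_kp_k^2=\infty$, with an explicit global rate. If all $p_k<1$, every method needs this condition.
2. Under the same assumptions, mean square convergence is R-superlinear whenever $p_k\to1$, however slowly.
3. Let $\rho(p)$ be the largest probability, over all cuts, that the cut has no active link. Put $\Pi_k=\prod_{t<k}\rho(p_t)$ and $R_k=16+\sum_{t<k}(1/\rho(p_t)-1)$. For Lipschitz Hessians, the mean square error is at most
$$\Pi_k\,R_k^{\,O(\ln\ln R_k)}.$$
For monotone schedules, every method has worst case error at least a constant times $\Pi_k$, even with unlimited messages and local computation.
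4. For methods with continuous messages of bounded size, the factor $R_k^{\Theta(\ln\ln R_k)}$ is necessary too, in the senses stated in Theorem IV.2.

For the schedule $p_k=1-\sigma^{k+1}$ recommended in [1], the optimal mean square error among such methods is therefore $\sigma^{k^2/2}e^{\Theta(k\ln k)}$ on every connected network.

The new method is not an instance of DQN: it uses node labels, and one node solves the Newton system. It can be attached to DQN with idling as a correction that never increases the error (Section V).

**Brief literature review.** Asynchronous Network Newton [4] converges to a penalized solution. Exact convergence has since been obtained in other asynchronous models. Newton–Raphson consensus over lossy links [5] converges locally. The DRUID methods [6], in which inactive nodes still receive messages, come with linear rates in expectation. Accelerated linear rates are known for random link activations [7]. These guarantees are linear, with factors that depend on the conditioning.

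Zhang, You and Başar [8] obtain global superlinear convergence by computing exact sums of derivatives through flooding. We borrow this principle. Their analysis needs a fixed spanning tree to be available at all times, which fails under idling. Passing information cyclically through the nodes is standard in incremental methods [9], and Hessians are sent column by column in [10].

The most likely disconnecting event was identified by Bajović, Xavier, Moura and Sinopoli [11] as the source of the exact large deviation rate of linear consensus. Their result concerns the probability that the error exceeds a fixed level, for i.i.d. weight matrices. To our knowledge, it has not been shown that this exponent is attainable in mean square for optimization, nor has the second term been determined.

Doubly exponential limits on accuracy are known for second order oracles [12]. We need a limit on real-valued communication instead. This is delicate, because adaptive continuous measurements are surprisingly powerful [13]. Our proof uses essential families from dimension theory [14] and an even–odd gluing argument. For related topological bounds on adaptive measurements see [15], [16]; an even–odd device also appears in [16].

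**Paper organization.** Section II states the model and analyzes a sequential scheme. Section III implements that scheme under idling, and Section IV proves the upper and lower bounds. Section V gives the correction of DQN, Section VI works out examples, and Section VII concludes.

## II. Model and preliminaries

Subsection II-A lists the assumptions. Subsection II-B describes the sequential scheme that the network will execute.

### A. Optimization–network model

The $n\ge2$ nodes solve
$$\min_{x\in\mathbb R^d} f(x)=\sum_{i=1}^nf_i(x),$$
where only node $i$ knows $f_i$. The first two assumptions are those of [1].

**Assumption A1.** Each $f_i$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f_i(x)\preceq LI$ for all $x$, where $0<\mu\le L$.

**Assumption A2.** The network $\mathcal G=(\mathcal V,\mathcal E)$ is a connected simple undirected graph.

Let $\kappa=L/\mu$, and let $\bar x$ be the minimizer of $f$. All nodes start from a common point, which we take as the origin. We label the nodes $1,\dots,n$ in the order in which a depth-first traversal of a spanning tree first visits them.

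The next assumption is not needed for convergence or for superlinearity.

**Assumption A3.** Each $\nabla^2f_i$ is Lipschitz continuous with constant $H$.

Fix $\mu<L$ and $H,D>0$. Let $\mathcal F$ be the set of all $(f_1,\dots,f_n)$ that satisfy A1, A3 and $\|\bar x\|\le D$. Throughout, $c$ and $C$ are positive constants that may change from line to line. They never depend on the iteration or on the outcome of the activations.

### B. A sequential Newton scheme

Put $T=\max\{d+1,\lceil6\sqrt\kappa\ln(3\kappa)\rceil\}$.

**Algorithm 1: sequential scheme.** Set $z_0=0$. In cycle $\nu=0,1,\dots$:

1. Set $a_0=b_0=z_\nu$. For $l=0,\dots,T-1$, take Nesterov's step
$$a_{l+1}=b_l-\frac{\nabla f(b_l)}{nL},\qquad b_{l+1}=a_{l+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(a_{l+1}-a_l).$$
2. Evaluate $\nabla f(b_T)$, and then the $d$ columns of $\nabla^2f(b_T)$, one at a time.
3. Set $z_{\nu+1}=b_T-\nabla^2f(b_T)^{-1}\nabla f(b_T)$.

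A *query* is an evaluation of the gradient or of one Hessian column. Its answer is a sum of $n$ vectors, one from each node. Number the queries $j=0,1,\dots$, let $v_j$ be the point of query $j$, and put $v_{-1}=0$.

**Lemma II.1.** *Let A1 hold. For all $j\ge-1$:*

*(a) $\|v_j-\bar x\|^2\le27\kappa\,e^{-j/(4\sqrt\kappa)}\|\bar x\|^2$.*

*(b) For every $\gamma\in(0,1)$, $\|v_j-\bar x\|^2\le C\gamma^j$, with $C$ depending on $\gamma$ and the costs.*

*(c) Uniformly on $\mathcal F$, $\|v_j-\bar x\|^2\le C\exp(-e^{j/C})$.*

*Proof.* The function $f$ is $n\mu$-strongly convex and $nL$-smooth. The standard bound for Nesterov's method [17, Theorem 3.18] is
$$f(a_l)-f(\bar x)\le\tfrac{n(\mu+L)}2e^{-l/\sqrt\kappa}\|z_\nu-\bar x\|^2.$$
Hence $\|a_l-\bar x\|^2\le2\kappa e^{-l/\sqrt\kappa}\|z_\nu-\bar x\|^2$. For $l\ge1$ we have $\|b_l-\bar x\|\le2\|a_l-\bar x\|+\|a_{l-1}-\bar x\|$. Since $2(2+\sqrt e)^2<27$,
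$$\|b_l-\bar x\|^2\le27\kappa\,e^{-l/\sqrt\kappa}\|z_\nu-\bar x\|^2,\qquad 0\le l\le T.\tag{1}$$
The Newton step satisfies
$$z_{\nu+1}-\bar x=\nabla^2f(b_T)^{-1}\int_0^1\big[\nabla^2f(b_T)-\nabla^2f(\bar x+s(b_T-\bar x))\big]ds\;(b_T-\bar x).\tag{2}$$
The matrix acting on $b_T-\bar x$ has norm at most $\kappa$. By (1) and the choice of $T$,
$$\|z_{\nu+1}-\bar x\|^2\le27\kappa^3e^{-T/\sqrt\kappa}\|z_\nu-\bar x\|^2\le e^{-T/(2\sqrt\kappa)}\|z_\nu-\bar x\|^2.$$
A cycle has $T+1+d\le2T$ queries. Its query number $l$ is at $b_{\min\{l,T\}}$, and $\min\{l,T\}\ge l/2$. With (1), this proves (a).

By (1), $\|b_T-\bar x\|\le\|z_\nu-\bar x\|\to0$. Continuity of the Hessian shows that the matrix in (2) tends to zero. So $\|z_\nu-\bar x\|$ decays faster than any geometric sequence, and (1) gives (b).

On $\mathcal F$, (2) gives $\|z_{\nu+1}-\bar x\|\le\frac H{2\mu}\|z_\nu-\bar x\|^2$. By (a), there is a $\nu_0$, common to all of $\mathcal F$, with $\frac H{2\mu}\|z_{\nu_0}-\bar x\|\le1/e$. Thus $\frac H{2\mu}\|z_\nu-\bar x\|\le\exp(-2^{\nu-\nu_0})$ for $\nu\ge\nu_0$. Together with (1) and (a), this proves (c). $\square$

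## III. Relay Newton method with idling

Subsection III-A introduces the activations and the cut probabilities. Subsection III-B presents the method.

### A. Idling mechanism

Node $i$ is active at iteration $k$ with probability $p_k$, independently over $i$ and $k$. Idle nodes do not compute, send or receive. A link is *active* if both of its ends are. An outcome of the activations is called a *pattern*. We write $u_k=1-p_k$.

A *cut* is a nonempty proper subset $S\subset\mathcal V$. It is *open* at an iteration if some link between $S$ and its complement is active, and *closed* otherwise. Let $q_S(p)$ be the probability that $S$ is closed when the activation probability is $p$. Define
$$\rho(p)=\max_Sq_S(p),\qquad\rho_k=\rho(p_k),\qquad\Pi_k=\prod_{t<k}\rho_t.$$
If all $p_k<1$, define also
$$r_k=\frac1{\rho_k}-1,\qquad R_k=16+\sum_{t<k}r_t,\qquad\Lambda_k=\ln R_k\,\ln\ln R_k.$$
The number 16 ensures that $\ln\ln R_k\ge1$.

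We call a schedule *regular* if it is monotone, $0<p_k<1$, $\sum_kp_k^2=\infty$, and $u_{k+1}\ge\sigma u_k$ for all $k$ and some $\sigma\in(0,1)$.

**Lemma III.1.** *Let A2 hold, and write $u=1-p$.*

*(a) $\rho$ is continuous and non-increasing, and $u\le\rho(p)\le1-p^2\le2u$. If $\mathcal G$ has a bridge, then $\rho(p)=1-p^2$. Otherwise $\rho(p)\le u+n^2u^2$.*

*(b) As $p\to0$, $1-\rho(p)=\lambda p^2+O(p^3)$, where $\lambda$ is the edge connectivity of $\mathcal G$.*

*(c) For a monotone schedule, there are a cut $S$ and an index $k_0$ with $q_S(p_k)=\rho_k$ for all $k\ge k_0$.*

*(d) For a regular schedule, $R_k\to\infty$ and $\Lambda_k=o(\ln(1/\Pi_k))$.*

*Proof.* (a) Each $q_S$ is a non-increasing polynomial on $[0,1]$. A one-node cut is closed whenever that node is idle. Every cut is crossed by a link, so $q_S\le1-p^2$, with equality if there is only one such link. If there are two or more, at most one node meets them all. The cut is then closed only if that node is idle or at least two nodes are idle.

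(b) Two distinct links involve at least three nodes. By inclusion–exclusion, $1-q_S(p)$ equals $p^2$ times the number of links crossing $S$, up to $O(p^3)$.

(c) A difference $q_S-q_{S'}$ either vanishes identically or has finitely many zeros. Its sign along a monotone sequence is therefore eventually constant.

(d) Put $I_t=\ln(1/\rho_t)$ and $J_k=\sum_{t<k}I_t=\ln(1/\Pi_k)$. Then $R_k\ge J_k\ge\sum_{t<k}p_t^2\to\infty$. By (a), $I_{t+1}\le I_t+\ln(2/\sigma)$. So a large value $I_t$ is preceded by at least $cI_t$ values exceeding $I_t/2$, and hence $\max_{t<k}I_t=O(\sqrt{J_k})$. Since $r_t\le I_te^{I_t}$, we get $\ln R_k=O(\sqrt{J_k})$, and so $\Lambda_k=o(J_k)$. $\square$

### B. Relay Newton method

Each node stores one *packet* $(\ell,v,s)$, consisting of an integer *stamp*, a point and a partial sum. The packet is *addressed* to the node $i$ with $i\equiv\ell+1\pmod n$. Any node forwards it, but only the addressee changes it. The estimate $x_i^k$ is the point in node $i$'s packet at the start of iteration $k$.

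**Algorithm 2: relay Newton method.** Node $n$ starts with $(0,0,0)$, and all other nodes with $(-1,0,0)$. At each iteration, every active node $i$ does the following.

1. It broadcasts its packet to its active neighbors.
2. Among its own and the received packets, it keeps one with the largest stamp, say $(\ell,v,s)$.
3. If this packet is addressed to $i$, the node adds to $s$ its own term of query $j=\lfloor\ell/n\rfloor$, evaluated at $v$, and increases $\ell$ by one.
4. If step 3 was performed and $i=n$, the node passes $s$ to Algorithm 1 as the answer to query $j$. It then replaces $(v,s)$ by $(v_{j+1},0)$.

The index $j$ determines whether the term is a gradient or a particular Hessian column. Only node $n$ stores the state of Algorithm 1. The stamps depend on the pattern but not on the costs.

## IV. Convergence analysis

We measure the error by
$$\Delta_k=\max_i\|x_i^k-\bar x\|^2,\qquad\mathcal M_k=\sup_{\mathcal F}E(\Delta_k),\qquad\overline{\mathcal M}_k=E\big(\sup_{\mathcal F}\Delta_k\big).$$
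Here $\mathcal M_k$ is the usual worst case mean square error. The larger quantity $\overline{\mathcal M}_k$ averages the error guaranteed on each pattern.

Subsection IV-A bounds the progress of Algorithm 2. Subsection IV-B limits the accuracy of other methods when a cut is rarely open. Subsection IV-C combines these estimates into the two main results, Theorems IV.1 and IV.2.

### A. Quantifying the progress of the relay

Let $\ell_k$ be the largest stamp at the start of iteration $k$, and let $S_k$ be the set of nodes holding it.

**Lemma IV.1.** *For every pattern and every $k$, the set $S_k$ is a cut, and each $x_i^k$ equals $v_j$ for some $j\ge\lfloor\ell_k/n\rfloor-1$.*

*Proof.* Only the addressee of stamp $\ell$ can create stamp $\ell+1$. It does so at most once, because its own stamp never decreases. By induction, every packet with stamp $jn+i\ge0$, where $0\le i<n$, carries $v_j$ and the sum of the first $i$ terms of query $j$.

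No node starts an iteration with a packet addressed to itself. So the addressee of $\ell_k$ is outside $S_k$, and $S_k$ is a cut.

Regard stamp 0 as created by node $n$. Among any $n$ consecutive nonnegative stamps, each node creates one. As all stamps are at least $-1$, every node holds a stamp of at least $\ell_k-n+1$. This gives the claim on $x_i^k$. $\square$

**Lemma IV.2.** *There are random variables $A_k=\sum_{t<k}\alpha_t$ and $N_k=\sum_{t<k}\beta_t$, not depending on the costs, such that*
$$\lfloor\ell_k/n\rfloor\ge\lfloor A_k/(2n)\rfloor,\qquad\lfloor\ell_k/n\rfloor\ge\lfloor N_k/n^2\rfloor.$$
*The $\alpha_t$ are independent Bernoulli variables with means $p_t^2$. The $\beta_t$ are independent Bernoulli variables with means $1-\rho_t$.*

*Proof.* The depth-first traversal is a closed walk of length $2(n-1)$. Start it at the first visit to node $n$, and split it into $n$ legs ending at nodes $1,\dots,n$. Let a marker follow this walk repeatedly, moving one link whenever its next link is active. Let $\alpha_t$ indicate a move at iteration $t$. Given the past, a move has probability $p_t^2$.

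After $h$ completed legs, the marker's node has a stamp of at least $h$. Indeed, steps 1 and 2 preserve this property along a move. The node ending leg $h+1$ is the addressee of stamp $h$, so after step 3 its stamp is at least $h+1$. This proves the first inequality.

For the second, put $Q_k=(n-1)\ell_k+|S_k|-1$. Since $1\le|S_k|\le n-1$, we have $\ell_k=\lfloor Q_k/(n-1)\rfloor$, and $Q_k$ is non-decreasing with $Q_0=0$. If $S_t$ is open at iteration $t$, a new node receives the newest packet. Then either the set of holders grows or a new stamp is created, so $Q_{t+1}\ge Q_t+1$.

The cut $S_t$ is determined by the past, and it is open with conditional probability $1-q_{S_t}(p_t)\ge1-\rho_t$. When it is open, use auxiliary randomness to set $\beta_t=1$ with probability $(1-\rho_t)/(1-q_{S_t}(p_t))$. In all other cases set $\beta_t=0$. The $\beta_t$ have the stated law, and $Q_k\ge N_k$. $\square$

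### B. Accuracy attainable across a rarely open cut

A *method with idling* is any procedure in which each node has access to its own cost only, and messages travel only over active links. It may use randomness independent of the activations. The nodes may know the network, the schedule and even the whole pattern. Message sizes and local computation are unrestricted.

**Lemma IV.3.** *For every cut $S$ there are two quadratic instances in $\mathcal F$ with the following property. For every method with idling and every $k$, the average of $E(\Delta_k)$ over the two instances is at least $D^2\prod_{t<k}q_S(p_t)$.*

*Proof.* Give every node the cost $\frac\mu2\|x\|^2$. At one node of $S$, add $\mp n\mu Dx^{(1)}$, where $x^{(1)}$ is the first coordinate. The minimizers are $(\pm D,0,\dots,0)$.

Run both instances with the same pattern and the same internal randomness. As long as $S$ has never been open, a node outside $S$ has the same estimate in both runs. The average of its two squared errors is at least $D^2$. $\square$

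For a finer bound, call a method *continuous* if it has three properties:

- It is deterministic once the pattern is fixed.
- An iteration consists of a fixed number $B$ of rounds. In each round, one real number passes in each direction over each active link.
- For a fixed pattern, each such number depends continuously on the instance in $\mathcal F$, with respect to locally uniform convergence of the costs and their first two derivatives.

Local computation remains unrestricted. Algorithm 2 is continuous with $B=2d+1$. DQN with idling and fixed diagonal corrections is continuous too.

We need a topological tool. Let $\mathcal W$ be a finite set and $K=[-1,1]^{\mathcal W}$. A continuous function $h:K\to\mathbb R$ is a *$w$-test* if $\theta_wh(\theta)>0$ whenever $|\theta_w|=1$. For $U\subseteq\mathcal W$, a compact set $X\subseteq K$ is *$U$-essential* if every family $(h_w)_{w\in U}$ of $w$-tests has a common zero in $X$. For $U=\emptyset$ this means $X\ne\emptyset$. The Poincaré–Miranda theorem [18] states that $K$ is $\mathcal W$-essential.

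**Lemma IV.4.** *Let $X$ be $U$-essential.*

*(a) $X$ is $U'$-essential for every $U'\subseteq U$. For $w\in U$ and $|y|<1$, the set $X\cap\{\theta_w=y\}$ is $(U\setminus\{w\})$-essential.*

*(b) Let $U_+,U_-\subseteq U$ be disjoint, and let $\phi:X\to\mathbb R$ be continuous. Then some level set of $\phi$ is $U_+$-essential or $U_-$-essential.*

*Proof.* For (a), complete a given family with the tests $\theta_w$, or with the test $\theta_w-y$, respectively.

Suppose (b) fails. For each real $y$ and each sign, some family of tests indexed by $U_\pm$ has no common zero on $\phi^{-1}(y)$. Its common zeros in $X$ form a compact set, so the image of that set under $\phi$ misses a neighborhood of $y$.

By compactness, we can cover $\phi(X)$ by consecutive short closed intervals $Z_1,\dots,Z_r$, $r\ge2$, with the following property. For each $l$, some family $h^l$ has no common zero on $X_l=\phi^{-1}(Z_l)$, and this family is indexed by $U_+$ for even $l$ and by $U_-$ for odd $l$.

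The sets $X_l$ with $l$ even are compact and pairwise disjoint. Choose a continuous partition of unity $(\psi_l)_{l\text{ even}}$ on $K$ with $\psi_l=1$ on $X_l$. For $w\in U_+$, the convex combination $\sum_l\psi_lh_w^l$ is a $w$-test. These tests have no common zero on any even $X_l$. Treat the odd $l$ and $U_-$ in the same way. The resulting family, indexed by $U_+\cup U_-$, has no common zero in $X$. This contradicts (a). $\square$

**Lemma IV.5.** *Consider a continuous method, and a pattern in which a cut $S$ is open in at most $m$ of the first $k$ iterations. On this pattern,*
$$\sup_{\mathcal F}\Delta_k\ge\exp\big(-e^{C_0(m+1)}\big),$$
*where $C_0$ depends only on $B$, $\mathcal G$ and the parameters of $\mathcal F$.*

*Proof.* Let $M\le2B|\mathcal E|m$ be the number of reals that cross the cut in these iterations, listed in chronological order. We construct instances whose minimizer is located by a path in a binary tree. We then show that each real can be made to reveal only one level of that path.

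*The instances.* Let $\mathcal W$ be the set of words of length at most $M$ in the letters $+$ and $-$. Put $\delta_j=\delta^{3^j}$, with $\delta\le1/2$ chosen below. Define centers by $c_\emptyset=0$ and $c_{w\pm}=c_w\pm2\delta_{|w|+1}$.

Let $I_w$ be the open interval with center $c_w$ and radius $2\delta_{|w|}$. Let $I_w'$ be the closed interval with the same center and radius $\delta_{|w|}$. Since $4\delta_{j+1}\le\delta_j$, the intervals $I_{w+}$ and $I_{w-}$ are disjoint subsets of $I_w'$. Hence the intervals $I_w$ for words of equal length are disjoint.

Fix a smooth function $\chi$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. For $\theta\in K$, put
$$g_\theta(\tau)=\sum_{w\in\mathcal W}4\delta_{|w|+1}\,\theta_w\,\chi\Big(\frac{\tau-c_w}{\delta_{|w|}}\Big).$$
At each $\tau$, at most one word of each length contributes. Since $\delta_{j+1}/\delta_j^2=\delta_j$ and $\sum_j\delta_j\le2\delta$, the functions $g_\theta,g_\theta',g_\theta''$ are $O(\delta)$, uniformly in $M$, $\theta$ and $\tau$.

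Let $\bar\mu=(\mu+L)/2$, and give every node the cost $\frac{\bar\mu}2\|x\|^2$. For $\theta,\eta\in K$, subtract $n\bar\mu\int_0^{x^{(1)}}g_\theta$ at a node $i_1\in S$, and subtract $n\bar\mu\int_0^{x^{(1)}}g_\eta$ at a node $i_2\notin S$. The minimizer is $(\tau,0,\dots,0)$, where
$$\tau=g_\theta(\tau)+g_\eta(\tau).$$
For a small $\delta$ independent of $M$, all these instances lie in $\mathcal F$. In particular, the solution $\tau$ is unique.

Say that $(\theta,\eta)$ *points to* $w$ if $\theta_{w'}+\eta_{w'}=\pm1/2$ for every proper prefix $w'$ of $w$, the sign being the letter that follows $w'$. If this holds and $|w|=M$, then on $I_w'$ the function $g_\theta+g_\eta$ is the constant $c_w+4\delta_{M+1}(\theta_w+\eta_w)$. When $|\theta_w+\eta_w|\le1$, this constant lies in $I_w'$, and so
$$\tau=c_w+4\delta_{M+1}(\theta_w+\eta_w).\tag{3}$$

*The induction.* Let $\mathcal W_w$ consist of $w$ and its extensions in $\mathcal W$. We claim that for each $j=0,\dots,M$ there are a word $w$ of length $j$ and $\mathcal W_w$-essential sets $X,Y$ such that all pairs in $X\times Y$ point to $w$ and produce the same first $j$ crossing numbers. For $j=0$, take $X=Y=K$.

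Suppose the claim holds for some $j<M$. By symmetry, assume that the next number is sent from $S$. It is determined by $\theta$ and the earlier crossing numbers, so on $X\times Y$ it is a continuous function $\phi(\theta)$.

By Lemma IV.4(a), the set $X\cap\{\theta_w=0\}$ is $(\mathcal W_{w+}\cup\mathcal W_{w-})$-essential. By Lemma IV.4(b), some level set of $\phi$ in it is $\mathcal W_{ws}$-essential for a sign $s$. Take this level set as the new $X$. Take $Y\cap\{\eta_w=s/2\}$ as the new $Y$; it is $\mathcal W_{ws}$-essential by Lemma IV.4(a). The claim now holds for $j+1$ with the word $ws$.

*Conclusion.* For $j=M$, Lemma IV.4(a) provides $\eta\in Y$ with $\eta_w=0$ and $\theta^\pm\in X$ with $\theta^\pm_w=\pm1/2$. Node $i_2$ has the same estimate on $(\theta^+,\eta)$ and $(\theta^-,\eta)$. By (3), the two minimizers are $4\delta_{M+1}$ apart. Hence $\sup_{\mathcal F}\Delta_k\ge\delta^{2\cdot3^{M+1}}$, which gives the stated bound. $\square$

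### C. Main results

The first theorem needs neither A3 nor a monotone schedule.

**Theorem IV.1.** *Let A1 and A2 hold, and let $\{p_k\}\subset[0,1]$ be arbitrary.*

*(a) Algorithm 2 satisfies, for every $k$,*
$$E(\Delta_k)\le45\kappa\,\|\bar x\|^2\exp\Big(-\frac1{9n\sqrt\kappa}\sum_{t<k}p_t^2\Big).$$
*If $\sum_kp_k^2=\infty$, all estimates converge to $\bar x$ in mean square and almost surely.*

*(b) If $p_k\to p$, then Algorithm 2 satisfies*
$$\limsup_{k\to\infty}E(\Delta_k)^{1/k}\le\rho(p).$$
*In particular, mean square convergence is R-superlinear if $p_k\to1$.*

*(c) Suppose that all $p_k<1$, and consider any method with idling. If $\sum_kp_k^2<\infty$, it fails to converge to $\bar x$, even in probability, on some quadratic instance. If $p_k\to p$, it has $\limsup_kE(\Delta_k)^{1/k}\ge\rho(p)$ on some quadratic instance.*

*Proof.* (a) Put $\omega=1/(8n\sqrt\kappa)$. Lemmas II.1(a), IV.1 and IV.2 give
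$$\Delta_k\le27\sqrt e\,\kappa\|\bar x\|^2e^{-\omega A_k}.$$
Moreover,
$$E(e^{-\omega A_k})=\prod_{t<k}\big(1-(1-e^{-\omega})p_t^2\big),\qquad1-e^{-\omega}\ge\frac\omega{1+\omega}\ge\frac1{9n\sqrt\kappa}.$$
The bound follows because $27\sqrt e<45$. If $\sum_kp_k^2=\infty$, the second Borel–Cantelli lemma gives $A_k\to\infty$ almost surely.

(b) Fix $\gamma\in(0,1)$, and apply Lemma II.1(b) with $\gamma^{n^2}$. Lemmas IV.1 and IV.2 give $\Delta_k\le C\gamma^{N_k}$. Therefore
$$E(\Delta_k)\le C\prod_{t<k}\big(\rho_t+\gamma(1-\rho_t)\big).$$
The upper limit of the $k$-th roots is at most $\rho(p)+\gamma$. Let $\gamma\to0$, and note that $\rho(1)=0$.

(c) For $p<1$ we have $q_S(p)>0$ and $q_S(p)\ge1-|\mathcal E|p^2$. So if $\sum_kp_k^2<\infty$, a given cut stays closed forever with positive probability. On that event, a node outside it has the same estimates on both instances of Lemma IV.3, and these cannot approach both minimizers. For the last claim, apply Lemma IV.3 to a cut with $q_S(p)=\rho(p)$. $\square$

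The second theorem identifies the optimal error more precisely.

**Theorem IV.2.** *Let A2 hold, and let all $p_k<1$.*

*(a) Algorithm 2 satisfies, for every $k$,*
$$\mathcal M_k\le\overline{\mathcal M}_k\le\Pi_k\,e^{C\Lambda_k},$$
*where $C$ depends only on $n,d,\mu,L,H,D$.*

*(b) If the schedule is monotone, every method with idling has $\mathcal M_k\ge c\,\Pi_k$ for every $k$.*

*(c) If the schedule is regular, every continuous method has $\overline{\mathcal M}_k\ge\Pi_k\,e^{c\Lambda_k}$ for all large $k$.*

*(d) The bound in (c) also holds for $\mathcal M_k$ in two cases: if $p_k=1-\sigma^{k+1}$, or if the schedule is regular, $\sum_ku_k<\infty$ and $\mathcal G$ has no bridge.*

*The constants $c$ may depend on $\mathcal G$, $\mathcal F$ and the schedule, and in (c) and (d) also on $B$.*

*Proof.* (a) Lemmas II.1(c), IV.1 and IV.2 give $\sup_{\mathcal F}\Delta_k\le C\exp(-e^{N_k/C})$ for some $C\ge1$. Also,
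$$P(N_k=m)=\Pi_k\sum_{t_1<\dots<t_m<k}r_{t_1}\cdots r_{t_m}\le\Pi_k\frac{R_k^m}{m!}.$$
Consequently,
$$\overline{\mathcal M}_k\le C\,\Pi_k\sum_{m\ge0}\frac1{m!}\exp\big(m\ln R_k-e^{m/C}\big).$$
Maximizing over real $m$ shows that the exponent is at most $C\ln R_k\,\ln(C\ln R_k)$. Since $\ln\ln R_k\ge1$, this proves (a).

(b) Apply Lemma IV.3 to the cut $S$ of Lemma III.1(c). The first $k_0$ factors are positive and affect only the constant.

(c) Put $m=\lfloor C_0^{-1}\ln\ln R_k\rfloor-1$, which tends to infinity with $k$. By Lemma IV.5,
$$\sup_{\mathcal F}\Delta_k\ge1/R_k\quad\text{whenever some cut is open at most }m\text{ times before iteration }k.\tag{4}$$
Take $S$ and $k_0$ from Lemma III.1(c). Let $R'$ be the sum of $r_{k_0},\dots,r_{k-1}$ with its $m$ largest terms omitted. The probability that $S$ is closed before $k_0$ and then open exactly $m$ times is at least
$$c\,\Pi_k\sum_{k_0\le t_1<\dots<t_m<k}r_{t_1}\cdots r_{t_m}\ge c\,\Pi_k\frac{(R')^m}{m!}.\tag{5}$$
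The inequality follows by choosing $m$ distinct indices one at a time.

We claim that $R'\ge\sqrt{R_k}$ for large $k$. If $\sup_kp_k<1$, the $r_t$ are bounded, so $R'\ge R_k-O(m)$.

Otherwise $p_k$ increases to one. By Lemma III.1(a), $r_t$ is then non-decreasing and, for large $t$, within constant factors of $1/u_t$. Regularity gives $R_k=e^{O(k)}$, so $m=O(\ln k)$. Each omitted term is at most $C\sigma^{-m}r_{k-m-1}\le C\sigma^{-m}R'$. Hence
$$R_k\le C+(1+Cm\sigma^{-m})R'.$$
Since $m\sigma^{-m}$ is bounded by a power of $\ln R_k$, the claim follows.

Combining (4) and (5), we obtain for large $k$
$$\overline{\mathcal M}_k\ge c\,\Pi_k\,\frac{R_k^{m/2-1}}{m!}\ge\Pi_k\,e^{c\Lambda_k}.$$

(d) In both cases the schedule is regular, and $u_k$ is non-increasing and summable. Keep the same $m$. Consider the single pattern on the first $k$ iterations in which node 1 is idle for $t<k-m$ and no other idling occurs. Since $\prod_tp_t^n>0$, its probability is at least
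$$c\prod_{t<k-m}u_t\ge c\,u_{k-m}^{-m}\prod_{t<k}u_t.$$
We have $ku_{k-1}\le\sum_tu_t$, and so $R_k\le16+k/u_{k-1}\le C/u_{k-1}^2$. Thus $u_{k-m}\le\sigma^{-m}u_{k-1}\le R_k^{-1/3}$ for large $k$.

On this pattern the cut $\{1\}$ is open $m$ times. Because only one pattern is involved, (4) gives a bound on $\mathcal M_k$ itself:
$$\mathcal M_k\ge c\,R_k^{m/3-1}\prod_{t<k}u_t\ge e^{c\Lambda_k}\prod_{t<k}u_t.$$
If there is no bridge, Lemma III.1(a) and summability give $\Pi_k\le C\prod_{t<k}u_t$. For the geometric schedule, $\Pi_k\le2^k\prod_{t<k}u_t$ on every network, and $\Lambda_k=\Theta(k\ln k)$ absorbs the factor $2^k$. $\square$

By Lemma III.1(d), parts (a) and (b) show that for every network and every regular schedule, the optimal mean square error over all methods is $\Pi_k^{1+o(1)}$, and Algorithm 2 attains it. By (a) and (c), the optimal value of $\overline{\mathcal M}_k$ over continuous methods with a fixed $B\ge2d+1$ satisfies
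$$\ln\overline{\mathcal M}_k=\sum_{t<k}\ln\rho(p_t)+\Theta(\ln R_k\,\ln\ln R_k).$$

## V. Extensions: DQN with a relay correction

Algorithm 2 collects the local terms one after another, so a parallel method may be faster in the early iterations. The two can be combined, at the price of sending the messages of both.

Suppose that a bound $D\ge\|\bar x\|$ is known. Let each packet carry, along with $v_j$, the radius
$$\varrho_{-1}=\varrho_0=D,\qquad\varrho_j=\|v_j-v_{j-1}\|+\frac{\|\nabla f(v_{j-1})\|}{n\mu}\quad(j\ge1).$$
Node $n$ can compute $\varrho_j$, because every Hessian query is preceded by a gradient query at the same point.

Run DQN with idling, or any other method with idling, on the same activations, and denote its iterates by $y_i^k$. Node $i$ reports the projection $\hat x_i^k$ of $y_i^k$ onto the ball whose center and radius are in its packet.

**Theorem V.1.** *Let A1 and A2 hold. For every pattern, node and iteration,*
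$$\|\hat x_i^k-\bar x\|\le\|y_i^k-\bar x\|.$$
*Moreover, Theorem IV.1(a), (b) and Theorem IV.2(a) hold for $\hat x_i^k$, with larger constant prefactors.*

*Proof.* Strong convexity and smoothness give, for $j\ge1$,
$$\|v_j-\bar x\|\le\varrho_j\le\|v_j-\bar x\|+(1+\kappa)\|v_{j-1}-\bar x\|.$$
So every ball contains $\bar x$, and projecting onto it cannot increase the distance to $\bar x$. Also, $\|\hat x_i^k-\bar x\|\le2\varrho_j$, where $j$ is the query index of node $i$'s packet. By the upper bound on $\varrho_j$, the sequence $4\varrho_j^2$ obeys the three estimates of Lemma II.1 with larger prefactors. The proofs of the upper bounds use nothing else about the estimates. $\square$

## VI. Examples

The table compares the mean square guarantees of [1] with those given by Theorem IV.2 and Lemma III.1. The middle column refers to the distance from the penalized solution, and the last to the distance from $\bar x$.

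| Schedule $p_k$ | DQN with idling [1] | $\mathcal M_k$ for Algorithm 2 |
|---|---|---|
| $1-\sigma^{k+1}$ | R-linear | $\sigma^{k^2/2}e^{\Theta(k\ln k)}$ |
| $1-(k+2)^{-a}$, $a>1$, no bridge | $O(k^{-a})$ | $(k!)^{-a}k^{\Theta(\ln\ln k)}$ |
| $1-(k+2)^{-a}$, $0<a\le1$ | convergence not proved | $(k!)^{-a+o(1)}$ |
| constant $p\in(0,1)$ | a neighborhood, assuming bounded iterates | $\rho(p)^kk^{O(\ln\ln k)}$ |
| $p_k\downarrow0$, $\sum_k p_k^2=\infty$ | not covered | $\exp\big(-(\lambda+o(1))\sum_{t<k}p_t^2\big)$ |

In every row, the leading term of the exponent is optimal among all methods with idling, and it does not involve $\kappa$.

For a constant schedule on a tree, the optimal factor is $\rho(p)=1-p^2$, whatever the number of nodes. On the complete graph, a cut is closed exactly when one of its sides is entirely idle. This gives $\rho(p)=u+u^{n-1}-u^n$, with $u=1-p$.

## VII. Conclusion

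The relay Newton method converges to the exact solution under the weakest possible condition on a schedule with $p_k<1$. On every schedule covered by the main theorems of [1], it is superlinear in mean square. For regular schedules and Lipschitz Hessians, its error exponent is optimal on every network.

The optimality statements are asymptotic and assume exact real arithmetic, and the constant in the second term depends on $n$, $d$ and $\kappa$. For continuous methods, we proved that the second term is necessary for $\overline{\mathcal M}_k$ on all regular schedules. For $\mathcal M_k$ we proved this only in the cases of Theorem IV.2(d), so the second term of the optimal $\mathcal M_k$ under a constant schedule remains open.
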